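# Conformal Sensitivity Analysis with Minimax Optimal Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity analysis for a missing potential outcome is informative only if its predictive band is short. Under the marginal sensitivity model with parameter $\Gamma$, the conformal band of Yin, Shi, Wang and Blei has finite-sample coverage but no guarantee on its length. This paper determines how closely a valid band can approach the shortest possible length. For $d$ covariates and an $s$-smooth outcome density with regular level sets, the minimax excess length is of order
$$h^s(h^s+\Gamma-1),\qquad\text{where}\quad n\,h^{2s+d}\max\{h,\Gamma-1\}=1 .$$
The upper and lower bounds match up to constants, uniformly over bounded $\Gamma$. In particular, any fixed amount of confounding slows the rate from $n^{-2s/(2s+d+1)}$ to $n^{-s/(2s+d)}$. The band that attains this rate has distribution-free, finite-sample coverage. With an estimated propensity score, its coverage slack is the earlier slack divided by $\Gamma$.

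## 1 Introduction

A patient deciding on a new drug wants a range for her own outcome under it. If the evidence comes from medical records, the range must allow for unrecorded reasons for prescribing the drug. Some of its width is then unavoidable, however many records there are. The rest comes from having a finite sample, and a good method should make this part as small as possible.

Yin, Shi, Wang and Blei [1] construct such a range by conformal sensitivity analysis (CSA). Their main theorem gives coverage $1-\alpha$ whenever unmeasured confounding changes the odds of treatment by a factor of at most $\Gamma$. It does not say how much longer the band is than necessary. We call this quantity the *excess length*.

We find the minimax excess length over all valid procedures. With a known propensity score, $\gamma=\Gamma-1$ and $h_0=n^{-1/(2s+d+1)}$, there are three regimes.

| Confounding strength | Minimax excess length |
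|---|---|
| $0\le\gamma\le h_0^s$ | $n^{-2s/(2s+d+1)}$ |
| $h_0^s\le\gamma\le h_0$ | $\gamma\, n^{-s/(2s+d+1)}$ |
| $h_0\le\gamma\lesssim1$ | $\gamma^{(s+d)/(2s+d)}\,n^{-s/(2s+d)}$ |

By contrast, if more than a fraction $2\alpha$ of the population is untreated, the excess length of CSA is at least a constant times $\gamma$, for every sample size and every score.

The new regimes have a geometric cause. The least favorable distribution of the potential outcome has a flat piece of width about $\gamma$, even when the observed density has none. A band must decide for each individual whether to include this piece, and errors in that decision have a first-order cost. Without confounding, errors in the density have only a second-order cost.

Our algorithm makes this decision with an undersmoothed density estimate, fixes it, and then calibrates the band on fresh data. Smoothness is used only to bound the length. Coverage holds for every outcome distribution.

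### 1.1 Related Work

**Conformal inference.** Weighted conformal prediction handles covariate shift [2] and, under unconfoundedness, counterfactuals [3]. The efficiency of bands built from density level sets was studied in [4, 5], and length optimization by duality in [6]. For unconfounded data, Ohn [7] develops a minimax theory of conformal highest-density sets, splitting excess volume into coverage error and excess mass. Our identity (6) is a decomposition of the same kind. Li [8] studies finite-sample optimal sets under covariate shift. Yang and Jin [9] obtain asymptotically optimal sets that are valid for several source distributions.

The first row of the table is the exponent one expects from level-set estimation under a margin condition [10]. The contribution here is the dependence on $\Gamma$. Our calibration step and its exchangeability arguments are those of conformal risk control [11].

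**Sensitivity analysis.** The marginal sensitivity model is due to Tan [12]. The closest work is [1] and Jin, Ren and Candès [13], who independently give the same band, together with a training-conditional version and a sharpness result for a given score. Robust conformal methods for other ambiguity sets appear in [14, 15]. To our knowledge, this literature contains no minimax rate for length under the marginal sensitivity model.

We borrow three further ideas. Dorn and Guo [16] showed that the conditional normalization of the weights yields sharp bounds. Dual bounds remain valid when the dual variable is estimated badly [17, 18]. Clipped densities are classical least favorable laws for density bands [19].

## 2 Predictive Inference under Unmeasured Confounding

### 2.1 Problem Setup

We observe $(X_i,T_i,Y_i)$ for $3n$ i.i.d. units, where $T_i\in\{0,1\}$ and $Y_i=Y_i(T_i)\in\mathcal Y\subset\mathbb R$. The goal is to predict $Y(1)$ from $X$ for an independent unit. Relabeling the treatments gives the results for $Y(0)$.

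**Assumption 1 (Strong overlap).** The propensity score $e(x)=\mathbb P(T=1\mid X=x)$ lies in $[\eta,1-\eta]$ for a known $\eta>0$.

**Definition 1 (Marginal sensitivity model, MSM).** Given $X=x$, the law of $Y(1)$ among controls has a density in $[1/\Gamma,\Gamma]$ with respect to its law among the treated.

This is equivalent to the odds-ratio definition [1, Lemma 1]. The compatible laws of $Y(1)$ given $X=x$ are therefore exactly the probability laws whose density with respect to the treated law lies between
$$w_0(x)=e(x)+\frac{1-e(x)}\Gamma\qquad\text{and}\qquad w_1(x)=e(x)+\Gamma\{1-e(x)\}.$$

**Definition 2.** A possibly randomized band $\hat C(x)\subset\mathcal Y$ is *valid* if $\mathbb P\{Y(1)\in\hat C(X)\}\ge1-\alpha$ under every law in the MSM. When $e$ is known, the band may use it. Its *length* is $\mathbb E|\hat C(X)|$, where $|\cdot|$ is Lebesgue measure.

### 2.2 The Guarantee of CSA

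Given a score $V$ and treated calibration units, the CSA band with known $e$ excludes $y$ at $x$ when
$$(1-\alpha)\Big\{\frac{w_1}{e}(x)+\sum_{V_i\ge V(x,y)}\frac{w_1}e(X_i)\Big\}\le\alpha\sum_{V_i<V(x,y)}\frac{w_0}e(X_i).\tag{1}$$
Theorem 1 of [1] states that this band is valid. With an estimate $\hat e$ in place of $e$, it states coverage of at least $1-\alpha-\Delta$, where
$$\Delta=\frac\Gamma2\,\mathbb E_X\Big|1-\frac{e(X)}{\hat e(X)}\Big| .\tag{2}$$

## 3 Sensitivity Analysis with Optimal Length

We first identify the shortest valid band, then estimate it, and finally show that the estimate is rate optimal. All proofs are in the supplement.

### 3.1 From Confounding Strength to the Shortest Band

Fix $x$, and suppose a set misses the treated outcome with probability $m$. It then misses $Y(1)$ among controls with probability at most $g(m)=\min\{g_0(m),g_1(m)\}\in[0,1]$, where
$$g_0(m)=1-(1-m)/\Gamma,\qquad g_1(m)=\Gamma m .$$
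Each *branch* $b\in\{0,1\}$ thus gives a lower bound on the coverage,
$$1-em-(1-e)g_b(m)=w_b(1-m)-b(w_1-1).\tag{3}$$

In this subsection let $\mathcal Y=[0,1]$, and let $Y$ given $X=x$, $T=1$ have density $f(y\mid x)\le M$. Define
$$q(y\mid x)=\operatorname{median}\{w_0(x)f(y\mid x),\ \kappa(x),\ w_1(x)f(y\mid x)\},\tag{4}$$
where $\kappa(x)\ge0$ is the smallest number for which $q$ integrates to one. The law $Q$ with this conditional density and the true covariate distribution is compatible with the MSM. Its flat piece has height $\kappa(x)$.

Choose $\lambda^*$ with $Q(q>\lambda^*)\le1-\alpha\le Q(q\ge\lambda^*)$, put $\theta^*=1/\lambda^*$, and define
$$G(\theta)=\mathbb E_X\!\int(\theta q-1)_+\,dy,\qquad L^*=\theta^*(1-\alpha)-G(\theta^*).$$
We read $\theta$ as the price of coverage in units of length. For a given branch, the maximum over sets of $\theta$ times (3) minus length is
$$H_b(x,\theta)=\int(\theta w_bf-1)_+\,dy-\theta b(w_1-1).\tag{5}$$

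**Lemma 1.**

1. For $\theta>0$, $\int(\theta q-1)_+dy=\max_bH_b(x,\theta)$.
2. We have $\alpha\le\lambda^*\le\Gamma M$ and $L^*=\max_{\theta\ge0}\{\theta(1-\alpha)-G(\theta)\}$.
3. A band with inclusion probability $\pi(x,y)=\mathbb P\{y\in\hat C(x)\}$ and coverage $c_Q$ under $Q$ satisfies
$$\mathbb E|\hat C(X)|-L^*=\theta^*\{c_Q-(1-\alpha)\}+\mathbb E_X\!\int\big\{(\theta^*q-1)_+(1-\pi)+(1-\theta^*q)_+\,\pi\big\}dy.\tag{6}$$
4. Every valid band has length at least $L^*$. An oracle that knows the observed law attains $L^*$, with coverage at least $1-\alpha$ under all compatible laws.

The *excess length* of a band is $\mathbb E|\hat C(X)|-L^*$. For CSA it does not vanish.

**Proposition 1.** If $\mathbb P(T=0)>2\alpha$, then for every score and every sample size, the band (1) has excess length at least
$$\frac{\alpha\{\mathbb P(T=0)-2\alpha\}}{M\Gamma^2}\,(\Gamma-1).$$

### 3.2 From the Shortest Band to a Conformal Algorithm

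Both branches of (3) are valid bounds, so choosing the wrong one affects only length. The algorithm fixes the branches before calibration, which makes the calibration losses monotone. In this subsection the outcome law is arbitrary, and $\hat f$ may be any measurable function that is integrable in $y$.

---

**Algorithm 1.** Split the data into folds $\mathcal Z_1,\mathcal Z_2,\mathcal Z_3$ of size $n$. Give every unit, including the target, an independent $U\sim\mathrm{Unif}(0,1/n)$.

**Step I: Fitting.** On $\mathcal Z_1$, fit $\hat f$ and $\hat e\in[\eta,1-\eta]$, with $\hat e=e$ if $e$ is known. Define $\hat w_b$ and $\hat H_b$ by substitution. Let $\hat b(x,\theta)=\mathbf 1\{\hat H_1\ge\hat H_0\}$ and
$$\hat c(x,\theta)=\int\hat w_b\hat f\,\mathbf 1\{\theta\hat w_b\hat f\ge1\}\,dy-b(\hat w_1-1)\quad\text{at } b=\hat b(x,\theta).$$

**Step II: Branches.** With $\inf\emptyset=\infty$, let
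$$\hat\theta=\min\Big[\frac2\alpha,\ \inf\Big\{\theta\ge0:\frac1n\sum_{\mathcal Z_2}\hat c(X_i,\theta+U_i)\ge1-\alpha\Big\}\Big].$$
A unit receives the branch $B=\hat b(X,\hat\theta+U)$. If $e$ is known, put $\hat\alpha=\alpha$. Otherwise put
$$\hat\alpha=\alpha-\frac1{2n}\sum_{\mathcal Z_2}\Big\{1-\frac{T_i}{\hat e(X_i)}\Big\}-\frac1{64\alpha\eta^2n}.$$

**Step III: Calibration.** Use the score $V=1/\{\hat w_B(X)\hat f(Y\mid X)\}_+-U$, with $1/0=\infty$. Let
$$\ell_i(\theta)=T_i\Big[\mathbf 1\{V_i>\theta\}+\frac{1-\hat e(X_i)}{\hat e(X_i)}\,g_{B_i}\big(\mathbf 1\{V_i>\theta\}\big)\Big],$$
$$\tilde\theta=\inf\Big\{\theta\ge0:\sum_{\mathcal Z_3}\ell_i(\theta)+\frac\Gamma\eta\le\hat\alpha(n+1)\Big\}.$$

**Output:** the set $\hat C(X)$ of all $y\in\mathcal Y$ for which the target's score is at most $\tilde\theta$.

---

**Theorem 1 (Coverage).** Under Assumption 1 and the MSM, the following hold for every $n$, conditionally on $\mathcal Z_1$.

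1. With a known propensity score, $\mathbb P\{Y(1)\in\hat C(X)\}\ge1-\alpha$.
2. With an estimated propensity score, $\mathbb P\{Y(1)\in\hat C(X)\}\ge1-\alpha-\Delta/\Gamma$, for $\Delta$ in (2).

The slack $\Delta/\Gamma$ does not grow with the confounding strength.

### 3.3 The Minimax Excess Length

Fix $s\ge1$, $d\ge1$, $\alpha\in(0,1/2)$, $M\ge2$ and $\bar\Gamma>1$. For $\Gamma\in[1,\bar\Gamma]$, let $\mathcal P_\Gamma$ be the class of observed laws with $\mathcal Y=[0,1]$ that satisfy Assumption 1 and the following conditions.

**Assumption 2 (Regularity).**

- (a) $X$ has a density on $[0,1]^d$ with values in $[1/M,M]$.
- (b) $f$ vanishes at $y=0$ and $y=1$ and is $(s,M)$-Hölder in $(x,y)$. That is, its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $M$, and the highest ones are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$.
- (c) For all $x$, $b$, $z>0$ and $|\theta/\theta^*-1|\le1/M$,
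$$\big|\{y:|\theta w_b(x)f(y\mid x)-1|\le z\}\big|\le Mz .$$

Under (b), $q$ is continuous in $y$ and vanishes at $0$, so $\lambda^*$ is unique. Condition (c) is the usual margin condition: the *observed* density is not flat near the levels where the oracle cuts it.

Let $\gamma=\Gamma-1$, and define $h\in(0,1]$ and $r_n(\Gamma)$ by
$$n\,h^{2s+d}\max\{h,\gamma\}=1,\qquad r_n(\Gamma)=h^s(h^s+\gamma).\tag{7}$$
Take $\hat f$ to be the piecewise polynomial estimator of Section A.4, with bandwidth $h$.

**Theorem 2 (Upper bound).** With a known propensity score, Algorithm 1 satisfies
$$\sup_{\mathcal P_\Gamma}\big\{\mathbb E|\hat C(X)|-L^*\big\}\le C\,r_n(\Gamma)$$
for all $n$ and all $\Gamma\in[1,\bar\Gamma]$, where $C$ depends only on $(s,d,\alpha,\eta,M,\bar\Gamma)$.

More generally, suppose that $\sup_x\{\mathbb E|\hat e(x)-e(x)|^p\}^{1/p}\le K_p\rho$ for every $p\ge1$, and run the algorithm at any positive level $\alpha'\in[\alpha-\rho,\alpha]$. Then the excess length is at most $C\{r_n(\Gamma)+\rho\}$, where $C$ also depends on $(K_p)$.

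**Theorem 3 (Lower bound).** If $M\ge M_0(s,d,\alpha,\bar\Gamma)$, there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $\Gamma\in[1,\bar\Gamma]$, every valid band satisfies
$$\sup_{\mathcal P_\Gamma}\big\{\mathbb E|\hat C(X)|-L^*\big\}\ge c\,r_n(\Gamma).$$
This remains true if $e\equiv1/2$ is known and coverage is required only when the observed law lies in $\mathcal P_\Gamma$.

Theorems 1–3 give the table in Section 1. They also show that distribution-free validity costs nothing in rate.

The bandwidth (7) reflects how the height $\kappa(x)$ is learned. It depends on an average of $f$ over an outcome window of width $\gamma$. When $\gamma$ is below the usual bandwidth, this is as hard as estimating $f$ at a point. When $\gamma$ is larger, it is a regression problem with $n\gamma$ effective observations.

For fixed $\Gamma>1$, a smooth propensity score need not be known.

**Corollary 1.** Suppose that $e$ is unknown but $(s,M)$-Hölder, and that Assumptions 1 and 2(a) hold. There is a band with coverage at least $1-\alpha$ for every $n$ and every outcome law in the MSM, whose excess length on $\mathcal P_\Gamma$ is at most $Cn^{-s/(2s+d)}$. For each fixed $\Gamma>1$ and $M\ge M_0$, this rate is minimax.

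## 4 Practical Considerations

**Marginal and conditional coverage.** As in [1], coverage is averaged over individuals. The shortest band with this guarantee can give low conditional coverage to individuals in branch $0$. An analyst may instead assign everyone to branch $1$. Theorem 1 still holds, although Theorem 2 need not.

**Choice of the density estimator.** Any estimator gives coverage. The optimal rate uses a bandwidth that depends on $s$ and, in the third regime, is smaller than the usual bandwidth for density estimation. The band may be a union of intervals.

**Individual treatment effects.** Bands for $Y(1)$ and $Y(0)$ at levels $\alpha_1+\alpha_0=\alpha$ give a valid set for $Y(1)-Y(0)$ by the Bonferroni argument of [1]. Our optimality results concern one potential outcome, as does the main theorem of [1].

## 5 Discussion

Unmeasured confounding raises the length of the best band, and it also makes that band harder to learn. We determined the second cost up to constants and attained it while keeping finite-sample coverage.

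Several questions remain. The lower bound uses populations in which many individuals have $\kappa(x)$ close to $\lambda^*$, and faster rates may hold when few do. We have not treated adaptation to $s$ or a $\Gamma$ that grows without bound. The optimal rate with an unknown propensity score is also left open when $\Gamma\to1$, or when $e$ is rougher than $f$.

---

# Supplementary Material

## A Proofs

The positive constants $c,C,C_p$ may change from line to line. They never depend on $n$, on $\Gamma\in[1,\bar\Gamma]$, or on the law in $\mathcal P_\Gamma$.

### A.1 Proof of Lemma 1

Put $\chi_\lambda(z)=(w_1z-\lambda)_+-(w_0z-\lambda)_+$. Checking the three cases gives
$$[\lambda]_f:=\operatorname{median}\{w_0f,\lambda,w_1f\}=w_1f-\chi_\lambda(f).\tag{8}$$
The integral of $[\lambda]_f$ increases continuously from $w_0\le1$ to $w_1\ge1$, so $\kappa$ exists.

(1) Let $\lambda=1/\theta$. By (8), $(H_1-H_0)/\theta=1-\int[\lambda]_f$. If $\lambda\le\kappa$, this is nonnegative and $\min(q,\lambda)=\min(w_1f,\lambda)$. Hence
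$$\int(q-\lambda)_+=1-\int\min(w_1f,\lambda)=H_1/\theta.$$
If $\lambda\ge\kappa$, it is nonpositive and $(q-\lambda)_+=(w_0f-\lambda)_+$, which integrates to $H_0/\theta$.

(2) Since $|\mathcal Y|=1$, we have $\alpha\le Q(q\le\lambda^*)\le\lambda^*$. Also $\lambda^*\le\sup q\le\Gamma M$. The one-sided derivatives of the convex function $G$ at $\theta^*$ are $Q(q>\lambda^*)$ and $Q(q\ge\lambda^*)$. So $1-\alpha$ is a subgradient there.

(3) The integrand in (6) equals $(\theta^*q-1)_+-(\theta^*q-1)\pi$. Its expected integral is $G(\theta^*)-\theta^*c_Q+\mathbb E|\hat C(X)|$.

(4) A valid band has $c_Q\ge1-\alpha$, so (6) is nonnegative. The oracle randomizes between $\{q>\lambda^*\}$ and $\{q\ge\lambda^*\}$ to make $c_Q=1-\alpha$, and then (6) is zero. At each $x$, either such a set lies in $\{q>\kappa\}$, where $q=w_0f$, or its complement lies in $\{q<\kappa\}$, where $q=w_1f$. In both cases no compatible law gives the set less probability than $Q$ does. ∎

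### A.2 Proof of Proposition 1

Condition on the score function and the number of treated calibration units, and add one more treated unit. Let $J$ be the set of units that satisfy (1) when tested against all the others. This is an upper set in the score order. Applying (1) to its lowest score gives
$$(1-\alpha)\sum_{i\in J}(w_1/e)(X_i)\le\alpha\sum_{i\notin J}(w_0/e)(X_i),$$
which also holds if $J$ is empty.

Let $m(x)$ be the probability that the band misses a treated outcome at $x$. By exchangeability and Bayes' rule, $(1-\alpha)\mathbb E[w_1m]\le\alpha\mathbb E[w_0(1-m)]$. Since $w_0\ge w_1/\Gamma^2$,
$$1-c_Q\le\mathbb E[w_1m]\le\alpha\,\frac{1-\mathbb P(T=0)(1-\Gamma^{-1})}{1-\alpha(1-\Gamma^{-2})}\le\alpha-\alpha(1-\Gamma^{-1})\{\mathbb P(T=0)-2\alpha\}.$$
Now apply (6) with $\theta^*\ge1/(\Gamma M)$. ∎

### A.3 Proof of Theorem 1

Condition on the first two folds and their variables $U_i$. If $\hat\alpha<0$, then $\hat C=\mathcal Y$. Suppose $\hat\alpha\ge0$.

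Give the target index $0$. Define $\ell_0$ from its own $(X,T,Y,U)$, and set $\ell_i(\infty)=0$ for all $i$. The $n+1$ losses are i.i.d., nonincreasing and right-continuous, with values in $[0,\Gamma/\eta]$. Let $\theta'$ be the smallest $\theta\in[0,\infty]$ at which their sum is at most $\hat\alpha(n+1)$. Then $\theta'\le\tilde\theta$, and $\theta'$ is symmetric in the units. Therefore
$$\mathbb E\ell_0(\tilde\theta)\le\mathbb E\ell_0(\theta')\le\hat\alpha.$$

Now condition also on $(X_0,U_0,\tilde\theta)$, and let $m$ be the probability that the band misses a treated outcome. Each $g_b$ is affine and at least $g$, so the conditional mean of $\ell_0(\tilde\theta)$ is at least
$$em+e\,\frac{1-\hat e}{\hat e}\,g(m).$$
This also holds when $\tilde\theta=\infty$, since then $m=g(m)=0$. The conditional miscoverage of $Y(1)$ is at most $em+(1-e)g(m)$. This exceeds the display by $(1-e/\hat e)g(m)\le(1-e/\hat e)_+$.

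Thus, given the first two folds, the miscoverage is at most $Z_+$, where $Z=\hat\alpha+\mathbb E_X(1-e/\hat e)_+$. With a known propensity score $Z=\alpha$, which proves part 1.

For part 2, condition on $\mathcal Z_1$ only, and put $A=\alpha+\Delta/\Gamma$ and $\tau=1/(64\alpha\eta^2n)$. The identity $z_+-z/2=|z|/2$ gives $\mathbb EZ=A-\tau$. Since $T/\hat e\in[0,1/\eta]$, we have $\operatorname{Var}Z\le1/(16\eta^2n)\le4A\tau$. The inequality $z_+\le(z+t)^2/(4t)$ with $t=A+\tau$ now gives
$$\mathbb EZ_+\le\frac{4A^2+4A\tau}{4(A+\tau)}=A.\qquad∎$$

### A.4 The Density Estimator

Let $k=\lceil1/h\rceil$. Divide $[0,1]^d$ into $k^d$ equal cubes and $[0,1]$ into $k$ equal bins. For $x$ in a cube $J$, let $\mathbf p(x)$ be the vector of monomials of degree less than $s$, in coordinates that rescale $J$ to the unit cube. Let $\Sigma_0$ be their Gram matrix on the unit cube, and put
$$\hat\Sigma_J=\frac{k^d}n\sum_{\mathcal Z_1}T_i\mathbf 1\{X_i\in J\}\mathbf p(X_i)\mathbf p(X_i)^\top,\qquad a_i(x)=\frac{k^d}nT_i\mathbf 1\{X_i\in J\}\mathbf p(x)^\top\hat\Sigma_J^{-1}\mathbf p(X_i).$$
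Call $J$ *good* if $\frac\eta{2M}\Sigma_0\preceq\hat\Sigma_J\preceq2M\Sigma_0$. On other cubes set $a_i=0$.

Let $K$ be the kernel of the $L^2[0,1]$ projection onto functions that are polynomials of degree less than $s$ on each bin. Define
$$\hat f(y\mid x)=\sum_{\mathcal Z_1}a_i(x)K(y,Y_i).$$

Write $Z=O_*(t)$ if $(\mathbb E|Z|^p)^{1/p}\le C_pt$ for every $p\ge1$, uniformly in all deterministic arguments. Abbreviate $r=r_n(\Gamma)$.

**Lemma 2.** We have $\int|\hat f|\,dy\le C$ and $(\hat f-f)(y\mid x)=O_*(\sqrt r)$. If $\psi$ is deterministic with $\|\psi\|_\infty\le C$ and $\|\psi\|_1\le C\gamma$, then
$$\int\psi\,(\hat f-f)\,dy=O_*(\gamma h^s).$$

*Proof.* By (7) and $s\ge1$,
$$\frac{k^d}n\le Ch^{2s},\qquad\frac{k^{d+1}}n\le C(h^{2s}+\gamma h^{2s-1})\le Cr,\qquad\frac{k^d}n\min(1,k\gamma)\le C\gamma h^{2s}.\tag{9}$$
The mean of $\hat\Sigma_J$ lies between $(\eta/M)\Sigma_0$ and $M\Sigma_0$. By Bernstein's inequality for each entry, $J$ fails to be good with probability at most $C\exp(-ch^{-2s})\le C_ph^{sp}$. On that event $\hat f=0$, and the two errors are at most $M$ and $C\gamma$. Its contribution is therefore within the claimed bounds.

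Condition on the $(X_i,T_i)$, and suppose $J$ is good. Then $|a_i|\le Ck^d/n$ and $\sum|a_i|\le C$, and the weights reproduce polynomials of degree less than $s$. The kernel is bounded by $Ck$, vanishes across different bins, and also reproduces such polynomials. Hence $\int|\hat f|\le C$, and by Taylor's theorem the bias of $\hat f$ is uniformly at most $Ch^s$. The bias of the integral is then at most $C\gamma h^s$.

By Bernstein's inequality, a sum of independent centered terms bounded by $\beta$, with total variance $v$, is $O_*(\sqrt v+\beta)$. For $\hat f(y\mid x)$, both $\beta$ and $v$ are at most $Ck^{d+1}/n\le Cr$.

For the integral, the terms are $a_i(K\psi)(Y_i)$, where $\|K\psi\|_\infty\le C\min(1,k\gamma)$ and $\|K\psi\|_1\le C\gamma$. By (9), $\beta\le C\gamma h^{2s}$ and $v\le C\gamma^2h^{2s}$. ∎

### A.5 Proof of Theorem 2

We prove the general statement; a known propensity score is the case $\rho=0$. Put $\sigma^2=r+\rho$, so that $1/n\le C\sigma^2$. The excess length is at most one, so we may assume that $\sigma$ is small.

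Let $t_0=1/(2\bar\Gamma M^2)$, $I_0=[\theta^*-t_0,\theta^*+t_0]$ and $I=[\theta^*-2t_0,\theta^*+2t_0]$. By Lemma 1, $I\subset[c,3/(2\alpha)]$, and Assumption 2(c) holds on $I$. Also $\theta+U\in I$ for $\theta\in I_0$.

Let $\mathbb E_0$ average over a fresh unit. By Minkowski's inequality it preserves $O_*$ bounds. Call an event *negligible* if its probability is at most $C_p\sigma^p$ for every $p$.

We use one empirical process fact. An average of $n$ i.i.d. uniformly bounded, monotone, right-continuous functions is uniformly within $O_*(n^{-1/2})$ of its mean. To see this, write each function as an integral of indicators of half-lines and apply the Dvoretzky–Kiefer–Wolfowitz inequality at each level.

**Step 1: Coverage grows with the price.** Let $v(y)\ge0$ be a function, depending on the fresh unit, that is $\bar\Gamma M$-Lipschitz with $v(0)=0$ and $\int v\le\bar\Gamma$. Put $N_v(\theta)=\mathbb E_0\int v\,\mathbf 1\{\theta v\ge1\}$, and take $\theta<\theta'$ in $I$.

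With probability at least $N_v(\theta)/\bar\Gamma$, the function $v$ reaches $1/\theta$. The set $\{1/\theta'\le v<1/\theta\}$ then has length at least $(1/\theta-1/\theta')/(\bar\Gamma M)$. Hence
$$N_v(\theta')\ge\{1+c(\theta'-\theta)\}N_v(\theta).\tag{10}$$
For $v=q$, we have $G'=N_q$ almost everywhere and $N_q(\theta^*-)\le1-\alpha\le N_q(\theta^*)$. Integrating (10) gives
$$G(\theta)-G(\theta^*)-(1-\alpha)(\theta-\theta^*)\ge c(\theta-\theta^*)^2\qquad(\theta\in I).\tag{11}$$

**Step 2: Errors near a level.** Let $\delta_b=\hat w_b\hat f-w_bf$, which is $O_*(\sigma)$ by Lemma 2. Let $C_1=2/\alpha+\bar\Gamma M$. For deterministic $\theta\in I$ and $j\in\{0,1\}$, we claim that
$$A_j(x,\theta):=\sum_b\int|\delta_b|^j\,\mathbf 1\{|\theta w_bf-1|\le2C_1|\delta_b|\}\,dy=O_*(\sigma^{j+1}).\tag{12}$$
The indicator is at most $\min\{1,4C_1^2\delta_b^2/(\theta w_bf-1)^2\}$. The integrand therefore has $L^p$ norm at most $C_p\sigma^j\min\{1,\sigma^2/(\theta w_bf-1)^2\}$. By Assumption 2(c), the last minimum integrates to at most $\int_0^1M\sigma z^{-1/2}dz=2M\sigma$. This proves (12).

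**Step 3: The cost of a wrong branch.** Let $D=(H_1-H_0)/\theta$, and define $\hat D$ likewise. Both are continuous and nondecreasing in $\theta>0$, because $\chi_\lambda(z)$ is nonincreasing in $\lambda>0$.

Fix $x$ and $\theta\in I$. We use the inequality
$$|(z+u)_+-z_+-u\mathbf 1\{z\ge0\}|\le|u|\,\mathbf 1\{|z|\le|u|\}.$$
Together with $\int|\hat f|\le C$, it gives
$$\Big|\hat D-D-\int\psi(\hat f-f)\Big|\le A_1(x,\theta)+C|\hat e(x)-e(x)|,$$
where $\psi=w_1\mathbf 1\{\theta w_1f\ge1\}-w_0\mathbf 1\{\theta w_0f\ge1\}$.

Where both indicators equal one, $\psi=w_1-w_0\le C\gamma$. Where they differ, $0\le\theta w_1f-1\le\Gamma^2-1$, and this set has length at most $C\gamma$ by Assumption 2(c). So $\|\psi\|_1\le C\gamma$. Lemma 2 and (12) give $\hat D-D=O_*(\sigma^2)$.

Monotonicity makes the resulting loss uniform in the price:
$$R(x):=\sup_{\theta\in I}\big\{\max_bH_b(x,\theta)-H_{\hat b(x,\theta)}(x,\theta)\big\}=O_*(\sigma^2).\tag{13}$$
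Indeed, if $R(x)>C_1z$, then some $\theta\in I$ has either $D\ge z$ and $\hat D<0$, or $D\le-z$ and $\hat D\ge0$. In the first case, $|\hat D-D|\ge z$ at the smallest point of $I$ where $D\ge z$. In the second case, the same holds at the largest point where $D\le-z$. Both points are deterministic. Hence $\mathbb P\{R(x)>C_1z\}\le C_p(\sigma^2/z)^p$ for every $p$, which proves (13).

**Step 4: Rules with two prices.** Consider the rule that gives a fresh unit the branch $B=\hat b(X,\theta_1+U)$ and the set $S=\{y:(\theta_2+U)\hat w_B\hat f\ge1\}$. Define
$$\operatorname{len}(\theta_1,\theta_2)=\mathbb E_0|S|,\qquad\operatorname{cov}(\theta_1,\theta_2)=\mathbb E_0\Big[\int_Sw_Bf-B(w_1-1)\Big],$$
$$\operatorname{reg}(\theta_1,\theta_2)=G(\theta_1)-\theta_1\operatorname{cov}(\theta_1,\theta_2)+\operatorname{len}(\theta_1,\theta_2).$$
Let $c_{\theta_1}(\theta)$ denote $\operatorname{cov}$ with $S$ replaced by $\{\theta w_Bf\ge1\}$. By Lemma 1(1),
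$$G(\theta)\ge\theta\operatorname{cov}-\operatorname{len}\quad\text{for every rule and every }\theta>0.\tag{14}$$

Fix a deterministic $\theta_0\in I_0$. We claim that, simultaneously for all $\theta_1,\theta_2\in I_0$,
$$\operatorname{reg}(\theta_1,\theta_2)\le O_*(\sigma^2)+C(|\theta_1-\theta_0|+|\theta_2-\theta_0|)^2,\tag{15}$$
$$|\operatorname{cov}(\theta_1,\theta_2)-c_{\theta_1}(\theta_0)|\le O_*(\sigma)+C|\theta_2-\theta_0|.\tag{16}$$

For (15), write $G=\mathbb E_0\max_bH_b$, and evaluate each unit's contribution to $\operatorname{reg}$ at the price $\theta=\theta_1+U$ instead of $\theta_1$. This changes it by at most $C/n$. The contribution becomes
$$\Big\{\max_bH_b(X,\theta)-H_B(X,\theta)\Big\}+\int_{S\,\triangle\,\{\theta w_Bf\ge1\}}|\theta w_Bf-1|\,dy.$$
The first term is at most $R(X)$. For the second, put $t=|\theta_1-\theta_0|+|\theta_2-\theta_0|+1/n$. On the symmetric difference, $|\theta_0w_Bf-1|\le C_1(|\delta_B|+t)$, and the integrand is at most twice this bound. The part where $|\delta_B|\ge t$ contributes at most $CA_1(X,\theta_0)$. The rest contributes at most $Ct^2$ by Assumption 2(c). Now (12) and (13) give (15).

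For (16), use the same split with $t=|\theta_2-\theta_0|+1/n$. It bounds the length of $S\,\triangle\,\{\theta_0w_Bf\ge1\}$ by $A_0(X,\theta_0)+Ct$.

**Step 5: The price used for the branches.** Let $F_2(\theta)$ be the average of $\hat c$ in Step II. It is nondecreasing, because $\hat c(x,\theta)$ is a subgradient of the convex function $\max_b\hat H_b(x,\cdot)$. Its summands are bounded and right-continuous. Its mean given $\mathcal Z_1$ is continuous because of $U$.

That mean differs from $\operatorname{cov}(\theta,\theta)$ by at most $\mathbb E_0[\sum_b\int|\delta_b|+C|\hat e-e|]$. Hence
$$\sup_\theta|F_2(\theta)-\operatorname{cov}(\theta,\theta)|=O_*(\sigma).$$

Let $\theta=\theta^*\pm t$, with $t\in(0,t_0]$ deterministic. Combining (14) at $\theta^*$, (11), and (15) with $\theta_0=\theta$ gives
$$\pm\{\operatorname{cov}(\theta,\theta)-(1-\alpha)\}\ge ct-\operatorname{reg}(\theta,\theta)/t\ge ct-O_*(\sigma^2)/t.$$
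By the monotonicity of $F_2$, the bound $|\alpha'-\alpha|\le\sigma^2$, and Markov's inequality,
$$\mathbb P(|\hat\theta-\theta^*|>t)\le C_p(\sigma/t)^p.$$
Since $\hat\theta$ is bounded, $\hat\theta-\theta^*=O_*(\sigma)$, and the event $\hat\theta\notin I_0$ is negligible.

When $\hat\theta\in I_0$, the function $F_2$ crosses $1-\alpha'$ at $\hat\theta$. The continuity of its mean then gives $\operatorname{cov}(\hat\theta,\hat\theta)=1-\alpha+O_*(\sigma)$. By (16),
$$c_{\hat\theta}(\theta^*)=1-\alpha+O_*(\sigma).\tag{17}$$

**Step 6: The calibrated price.** The definition of $\hat\alpha$ gives $\hat\alpha=\alpha+O_*(\sigma)$ and $\mathbb E\hat\alpha\ge\alpha-C\sigma^2$. Set $\operatorname{cov}(\hat\theta,\infty)=1$. By (3),
$$\sup_{\theta\in[0,\infty]}\big|1-\mathbb E_0\ell_0(\theta)-\operatorname{cov}(\hat\theta,\theta)\big|\le C\,\mathbb E_0|\hat e-e|=O_*(\sigma^2).\tag{18}$$
A score has no finite atom, since given $(X,Y)$ it equals one of two fixed numbers minus $U$. So $\mathbb E_0\ell_0$ is continuous on $[0,\infty)$.

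Let $F_3=1-n^{-1}\sum_{\mathcal Z_3}\ell_i$. This function is nondecreasing and uniformly within $O_*(\sigma)$ of $\operatorname{cov}(\hat\theta,\cdot)$.

Apply (10) with $v=w_Bf$. The difference $N_v-c_{\hat\theta}$ is nonnegative and does not depend on $\theta$. By (17), $N_v(\theta^*)\ge1/4$ outside a negligible event. Using (16) with $\theta_0=\theta_2=\theta^*\pm t$, we obtain
$$\pm\{F_3(\theta^*\pm t)-(1-\alpha)\}\ge ct-O_*(\sigma)\qquad(0<t\le t_0).$$
The threshold $\tilde\theta$ is the point where $F_3$ reaches a level of the form $1-\alpha+O_*(\sigma)$. Therefore
$$\mathbb P(|\tilde\theta-\theta^*|>t)\le C_p(\sigma/t)^p\qquad(0<t\le t_0).\tag{19}$$
The same bound holds for the threshold $\tilde\theta_+$ defined with $2\Gamma/\eta$ in place of $\Gamma/\eta$.

Put $\xi=\operatorname{cov}(\hat\theta,\tilde\theta)-(1-\alpha)$, which is bounded. The crossing argument of Step 5 gives $\xi=O_*(\sigma)$. We also need a second-order bound on its mean.

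Let $\theta''$ be the infimum of the $\theta\ge0$ at which the $n+1$ losses, including $\ell_0$, sum to at most $\hat\alpha(n+1)-\Gamma/\eta$. Then $\tilde\theta\le\theta''\le\tilde\theta_+$. By (19), $0<\theta''<\infty$ outside a negligible event. Finite scores are almost surely distinct, so in that case the sum at $\theta''$ is at least $\hat\alpha(n+1)-2\Gamma/\eta$. By exchangeability,
$$\mathbb E\ell_0(\tilde\theta)\ge\mathbb E\ell_0(\theta'')\ge\alpha-C\sigma^2.$$
With (18), this gives $\mathbb E\xi\le C\sigma^2$.

**Step 7: Conclusion.** On the event $\mathcal E=\{\hat\theta,\tilde\theta\in I_0\}$, Lemma 1(2) gives
$$\begin{aligned}\operatorname{len}(\hat\theta,\tilde\theta)&=\hat\theta(1-\alpha)-G(\hat\theta)+\operatorname{reg}(\hat\theta,\tilde\theta)+\hat\theta\xi\\&\le L^*+\operatorname{reg}(\hat\theta,\tilde\theta)+\theta^*\xi+|\hat\theta-\theta^*|\,|\xi|.\end{aligned}$$
By (15) with $\theta_0=\theta^*$, and by Steps 5 and 6, each of the last three terms has expectation at most $C\sigma^2$ on $\mathcal E$. The complement of $\mathcal E$ is negligible, the length is at most one, and $L^*\ge0$. Hence $\mathbb E|\hat C(X)|\le L^*+C\sigma^2$. ∎

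### A.6 Proof of Theorem 3

We use Assouad's method. Take $e\equiv1/2$ and $Y(0)$ constant, and translate $\mathcal Y$ to $[-1/2,1/2]$. Then $w_1=(1+\Gamma)/2$ and $w_0=w_1/\Gamma\ge1/2$.

**Step 1: A base density.** Let $\varphi_0$ be a symmetric $C^\infty$ density supported on $[-1/2,1/2]$, with $\varphi_0'<0$ on $(0,1/2)$. Put $\nu=1/\{16\bar\Gamma\varphi_0(0)\}$ and
$$\varphi(y)=\tfrac34\varphi_0(y)+\tfrac1{4\nu}\varphi_0(y/\nu).$$
Write $\Phi$ for this law. Then $\varphi(0)\ge4\bar\Gamma\varphi_0(0)$ and $\Phi\{\varphi\le\varphi_0(0)\}>1/2$.

For $\Gamma>1$, let $\kappa$ be the height in (4) for $f=\varphi$. The density $q$ equals $w_1\varphi$ on $\{w_1\varphi\le\kappa\}$ and $w_0\varphi$ on $\{w_0\varphi>\kappa\}$. Since $w_0\varphi\le q\le w_1\varphi$ and $\int q=1$,
$$\Phi\{w_1\varphi\le\kappa\}\le\frac1{1+\Gamma},\qquad\Phi\{w_0\varphi>\kappa\}\le\frac\Gamma{1+\Gamma}.$$
For $\Gamma=1$, choose $\kappa$ so that both probabilities equal $1/2$.

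The first inequality gives $\kappa/w_1<\varphi_0(0)$. The second gives $\kappa/w_0\ge1/(1+\Gamma)$, because $|\mathcal Y|=1$. So, with $a=1/\{\bar\Gamma(1+\bar\Gamma)\}$,
$$a\le\frac\kappa{w_1}\le\frac\kappa{w_0}\le\frac{\varphi(0)}4,\qquad\frac\kappa{w_0}-\frac\kappa{w_1}=\frac{\gamma\kappa}{w_1}\asymp\gamma,\qquad\int_{q>\kappa}q\le\frac{w_0\Gamma}{1+\Gamma}=\frac12.\tag{20}$$

Put $\varsigma_0=\alpha/\{2\varphi(0)\}$. Let $\varsigma:[0,1]^d\to[\varsigma_0,1]$ be smooth, equal to $1$ on $\mathcal X_1=\{x_1\le1/3\}$ and to $\varsigma_0$ on $\mathcal X_2=\{x_1\ge2/3\}$. Define
$$f_0(y\mid x)=\varphi\{y/\varsigma(x)\}/\varsigma(x).$$
On $\mathcal X_2$ the support has length $\varsigma_0$, so there
$$\int_{q\le\kappa}q\le\kappa\varsigma_0\le\alpha/2.\tag{21}$$

**Step 2: Perturbations.** Put $H=\max\{h,\gamma\}/\bar\Gamma\le1$ and $z=aH/4$. Fix a smooth $\varrho:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Define
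$$\psi_+=\varrho\Big(\frac{\varphi-\kappa/w_1}z\Big)\,\varrho\Big(\frac{\kappa/w_0-\varphi}z\Big).$$
Its support lies in $\{a/2\le\varphi\le\varphi(0)/2\}$, where $|\varphi'|\ge c$. By (20), the support has length at most $CH$.

Let $\psi_-\ge0$ be a rescaled smooth bump with the same integral, of width $cH$, supported in $\{a/8\le\varphi\le a/4\}$. Then $\psi=\psi_+-\psi_-$ satisfies
$$\int\psi=0,\qquad\int\psi^2\le CH,\qquad\|\psi^{(j)}\|_\infty\le C_jh^{-j}\quad(j\ge0).$$

For large $n$, choose $2m$ disjoint cubes of side $h$ in $\mathcal X_1$ that fill a fraction of it between $(1-2\alpha)/4$ and $(1-2\alpha)/2$. Arrange them in pairs. On the $j$th pair place rescaled copies $\beta_j,\bar\beta_j$ of one smooth bump that has values in $[0,1]$ and equals one on the concentric cube of half the side.

With $\varepsilon=c_0h^s$ and $\omega\in\{\pm1\}^m$, set
$$f_\omega(y\mid x)=f_0(y\mid x)+\varepsilon\,\psi(y)\sum_{j=1}^m\omega_j\{\beta_j(x)-\bar\beta_j(x)\}.$$
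For small $c_0$ these are densities, and $2\varepsilon\le z$. Derivatives of the perturbation of order $j$ are at most $C_jc_0h^{s-j}$. So Assumption 2(b) holds for large $M$.

**Step 3: The covariate law.** Put $\upsilon=\min\{\alpha/2,(1-2\alpha)/4\}$, and let $X$ have the law
$$\upsilon\,\mathrm{Unif}[0,1]^d+(1-\upsilon)\{t\,\mathrm{Unif}(\mathcal X_1)+(1-t)\,\mathrm{Unif}(\mathcal X_2)\},\qquad t\in[0,1].$$
Its density lies in $[\upsilon,3]$.

Flipping $\omega_j$ only exchanges two cubes of equal density. So $Q_\omega(q_\omega>\kappa)$ does not depend on $\omega$, and it is affine in $t$. By (21), it is at least $1-\alpha$ at $t=0$. By (20), it is at most $1/2+(1-2\alpha)/4+\upsilon\le1-\alpha$ at $t=1$. Choose $t$ to make it equal to $1-\alpha$. Then $\lambda^*=\kappa$ for every $\omega$.

For $M\ge4$, the levels $1/(\theta w_b)$ in Assumption 2(c) lie in $[4a/5,\varphi(0)/3]$. The set $\{a/2\le f_0(\cdot\mid x)\le\varphi(0)/2\}$ consists of two intervals on which $|\partial_yf_0|\ge c$. The perturbation and its $y$-derivative are at most $Cc_0$, because $s\ge1$. Hence Assumption 2(c) holds for small $c_0$ and large $M$, and all the laws lie in $\mathcal P_\Gamma$.

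**Step 4: Separation.** Where $\beta_j=1$, the two possible densities are $f_\pm=\varphi\pm\varepsilon\psi$. We claim that, pointwise,
$$\chi_{\kappa+\varepsilon}(f_+)\ge\chi_\kappa(\varphi)\ge\chi_{\kappa-\varepsilon}(f_-).\tag{22}$$
For $u\ge0$ we have $\chi_\lambda(u)=\min\{(w_1u-\lambda)_+,(w_1-w_0)u\}$. There are three cases.

- If $\kappa/w_1-2\varepsilon\le\varphi\le\kappa/w_0+2\varepsilon$, then $\psi=1$, and (22) follows from $w_1\ge1$.
- If $\varphi$ is larger, then $\psi\ge0$ and $w_0\varphi\ge\kappa+\varepsilon$. The first two terms of (22) equal $(w_1-w_0)f_+$ and $(w_1-w_0)\varphi$. The third is at most $(w_1-w_0)f_-$.
- If $\varphi$ is smaller, the middle term is zero. So is the third, because $f_-\le\kappa/w_1-2\varepsilon$. This is clear where $\psi\ge0$, and elsewhere $f_-\le a/4+C\varepsilon\le a/2$.

By (8) and (22), $\int[\kappa+\varepsilon]_{f_+}\le1\le\int[\kappa-\varepsilon]_{f_-}$. The function $[\lambda]_f$ is nondecreasing in $\lambda$, and $q_\pm$ integrate to one. Hence $q_+\ge[\kappa+\varepsilon]_{f_+}$ and $q_-\le[\kappa-\varepsilon]_{f_-}$.

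On the set $\mathcal R=\{\kappa/w_1-\varepsilon/2\le\varphi\le\kappa/w_0+\varepsilon/2\}$, it follows that
$$q_+\ge\min\{\kappa+\varepsilon,\,w_1f_+\}\ge\kappa+\frac\varepsilon4,\qquad q_-\le\max\{\kappa-\varepsilon,\,w_0f_-\}\le\kappa-\frac\varepsilon4.\tag{23}$$
Since $\varphi$ is Lipschitz, (20) gives $|\mathcal R|\ge c(\gamma+\varepsilon)$.

**Step 5: Testing.** Let $\omega$ and $\omega'$ differ only in coordinate $j$, with $\omega_j=1$. Their densities differ on two cubes, and both are at least $a/16$ wherever they differ. Bounding the Kullback–Leibler divergence of one observation by the $\chi^2$ divergence, the divergence between the two samples is at most
$$Cn\,h^d\varepsilon^2H\le Cc_0^2\,n\,h^{2s+d}\max\{h,\gamma\}=Cc_0^2.$$
For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. The inclusion probabilities of any band therefore satisfy
$$1-\pi_\omega(x,y)+\pi_{\omega'}(x,y)\ge1/2.\tag{24}$$

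The band has coverage at least $1-\alpha$ under each $Q_\omega$, so the first term of (6) is nonnegative. Restrict the integral in (6) to the sets $\{\beta_j=1\}\times\mathcal R$, and average over $\omega$, pairing $\omega$ with $\omega'$ on the $j$th set. By (23) and (24),
$$2^{-m}\sum_\omega\big\{\mathbb E_\omega|\hat C(X)|-L^*_\omega\big\}\ge c\,mh^d\,\varepsilon\,|\mathcal R|\ge c\,h^s(h^s+\gamma).\qquad∎$$

### A.7 Proof of Corollary 1

Form the weights $a_i$ of Section A.4 from all units of $\mathcal Z_1$, omitting the factors $T_i$, with $k=\lceil n^{1/(2s+d)}\rceil$. Let $\hat e$ be $\sum_ia_iT_i$ clipped to $[\eta,1-\eta]$.

As in Lemma 2, the bias on a good cube is at most $Ck^{-s}$. The summand bound and the variance are both at most $Ck^d/n$, and a cube fails to be good with probability at most $C\exp(-cn/k^d)$. Hence $\hat e(x)-e(x)=O_*(n^{-s/(2s+d)})$, whatever the outcome law. We can therefore choose $\rho=Cn^{-s/(2s+d)}$ with $\mathbb E\Delta/\Gamma\le\rho$.

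Run Algorithm 1 at level $\alpha-\rho$, or return $\mathcal Y$ if $\rho\ge\alpha$. Theorem 1 gives coverage at least $1-\alpha$. Theorem 2 gives the length bound, since $r_n(\Gamma)\le Cn^{-s/(2s+d)}$ by (7). The laws in Theorem 3 have $e\equiv1/2$, so the lower bound applies to this class. Finally, $r_n(\Gamma)\asymp n^{-s/(2s+d)}$ for fixed $\Gamma>1$. ∎
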